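# Total dual integrality of partition inequalities beyond series–parallel graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a connected graph $G$ and an integer $h\ge1$, consider the system formed by $x\ge0$ and the inequalities $x(\delta(\mathcal P))\ge(h+1)|\mathcal P|-1$, for all partitions $\mathcal P$ of the vertices into at least two classes. Barbato, Grappe, Lacroix and Lancini proved that this system is totally dual integral when $G$ is series–parallel, and also stated the converse. We show that the converse fails, already for $K_4$, and determine exactly how far their theorem extends. The system is totally dual integral if and only if it describes an integer polyhedron, if and only if $G$ has none of three explicit minors. We also characterize the sets of variables on which arbitrary bounds can be imposed without losing total dual integrality.

**Keywords** Total dual integrality · Partition inequalities · Excluded minors · Series–parallel graph

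**Mathematics Subject Classification** 90C27 · 90C57 · 05C83

## 1 Introduction

Total dual integrality is a standard route from a linear program to a combinatorial min–max theorem. A rational system $Ax\ge d$ is *totally dual integral* (TDI) if the dual of $\min\{c^\top x:Ax\ge d\}$ has an integer optimal solution whenever $c$ is integer and the minimum is finite. It is *box-TDI* if it stays TDI whatever rational bounds are imposed on the variables. A TDI system with integer right-hand side describes an integer polyhedron [8].

Let $G=(V,E)$ be a connected graph and let $a>b\ge1$ be integers. For a partition $\mathcal P$ of $V$, let $\delta(\mathcal P)$ be the set of edges joining different classes. We study the system

$$
\begin{cases}
x(\delta(\mathcal P))\ge a(|\mathcal P|-1)+b &\text{for all partitions $\mathcal P$ of $V$ with $|\mathcal P|\ge2$},\\
x\ge0,
\end{cases}
\tag{1}
$$

and the polyhedron $R(G)$ that it describes. By the theorem of Nash-Williams [15] and Tutte [17], the integer points of $R(G)$ are the multigraphs that still contain $a$ edge-disjoint spanning trees after any $b$ edges fail. Frank [10] characterized them in terms of orientations. Frank and Király [12] solved the corresponding minimum cardinality augmentation problem, and Singh and Végh [16] gave a 6-approximation for general costs.

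When $(a,b)=(h+1,h)$, we call System (1) the *odd system*. For series–parallel graphs, it describes the $(2h+1)$-edge-connected spanning subgraph polyhedron $P_{2h+1}(G)$, by a theorem of Didi Biha and Mahjoub [5]. Barbato, Grappe, Lacroix and Lancini [1] proved that it is TDI, and even box-TDI, for these graphs. They keep only the partitions with connected classes, which makes no difference because the other inequalities are never tight.

More is known about the cut system $x(\delta(S))\ge2$, $x\ge0$. Fonlupt and Naddef [9] determined when it describes the graphical traveling salesman polyhedron. Vandenbussche and Nemhauser [18] and Ding and Zang [6] characterized when it describes an integer polyhedron, the latter through a min–max theorem for matroids. The excluded minors for integrality are the prism and the pyramid; see Conforti, Fiorini and Pashkovich [4].

**Contributions.** Theorem 5.1 of [1] states that the odd system is TDI if and only if $G$ is series–parallel. Its "only if" part rests on the assertion that $R(G)$ is not integer when $G$ has a $K_4$-minor. For such graphs, it is true that the odd system does not describe $P_{2h+1}(G)$ [3]. However, the assertion and the "only if" part are false as stated. We prove that the system is TDI for $K_4$, $K_5$, all wheels and all graphs $K_{3,n}$. How far, then, does total dual integrality extend?

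We construct three examples that mark the exact limit. For every $h\ge1$, the odd system describes a noninteger polyhedron for the prism, for the pyramid, and for the four-spoke wheel with two consecutive spokes subdivided. The third graph is not an obstruction for the cut system. Conversely, if $G$ has none of these minors, then System (1) is TDI for all $a>b\ge1$.

We also determine which variables can be bounded. For $T\subseteq E$, the odd system is TDI under all rational bounds on the variables of $T$ if and only if subdividing each edge of $T$ gives a graph with none of the three minors (Theorem 5.3). The case $T=\emptyset$ is the characterization above. The case $T=E$ gives a new proof that the odd system is box-TDI exactly for series–parallel graphs [1, Corollary 5.2].

Our main tool is a version, restricted to a subset of the coordinates, of the condition by which Chervet, Grappe and Robert [2] characterize box-TDI polyhedra. We combine it with the structure theorem of Dirac [7] and Lovász [14], which was applied to the cut system by Lam [13]; see also [4].

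**Outline.** Section 2 collects definitions and tools. Section 3 presents the three examples. Section 4 studies the directions of the faces of $R(G)$. Section 5 deduces total dual integrality and the main theorem.

## 2 Definitions and preliminary results

### 2.1 Graphs and minors

Graphs are connected and loopless, have at least two vertices, and may have parallel edges. A graph is *series–parallel* if it has no $K_4$-minor. The wheel $W_n$, $n\ge3$, has a *hub* $r$, joined by *spokes* to all vertices of a circuit of length $n$, its *rim*.

In $K_{3,n}$, the vertices $1,2,3$ of the first side are the *terminals*. The other vertices, and all edges of $K_{3,n}$, are *outer*. Adding the three *terminal edges* $12,13,23$ gives $K_{3,n}^+$. For $n=0,1,2$, this graph is $K_3$, $K_4$ and $K_5\setminus e$, respectively.

The *obstructions* are the following graphs:

- the *prism*: two disjoint triangles joined by a perfect matching;
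- the *pyramid*: $K_4$ with the three edges at one vertex, the *apex*, subdivided;
- the *stretched wheel*: $W_4$ with two consecutive spokes subdivided.

For $T\subseteq E$, let $G^T$ be obtained from $G$ by subdividing each edge of $T$ once. The pair $(G,T)$ is *admissible* if $G^T$ has no obstruction as a minor.

**Theorem 2.1** ([7, 14]). *A simple 3-connected graph $G$ with no prism minor is $K_5$, $K_5\setminus e$ or a wheel, or satisfies $K_{3,n}\subseteq G\subseteq K_{3,n}^+$ for some $n\ge3$.*

**Observation 2.2.** *The following pairs are admissible: a series–parallel graph with all its edges, a wheel with its rim, $K_{3,n}^+$ with its terminal edges, and $K_5$ with one edge.*

*Proof.* In the first case, $G^T$ has no $K_4$-minor, whereas every obstruction has one. In the second, every simple minor of $G^T$ has a vertex whose removal leaves maximum degree at most two. In the third, every such minor has a vertex cover of size at most three. No obstruction has either property. In the last case, $G^T$ has six vertices, one of which has degree two. ∎

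**Lemma 2.3.** *The pair $(G,T)$ is not admissible in any of the following cases:*

1. *$G$ is $K_4$, $W_4$ or $K_5\setminus e$, and $T$ contains all edges at a vertex of degree three;*
2. *$G=W_n$ with $n\ge5$, and $T$ contains a spoke;*
3. *$K_{3,n}\subseteq G\subseteq K_{3,n}^+$ with $n\ge3$, $T$ contains an outer edge, and either $G\ne K_{3,3}$ or $|T|\ge2$.*

*Proof.* In case 1, the three edges survive in a $K_4$-minor, which yields a pyramid. In case 2, let the rim be $v_1\dots v_n$, with $rv_1\in T$. Keeping only the spokes at $v_1,v_3,v_{n-1}$ yields a subdivision of the pyramid.

In case 3, let $u,v,w$ be outer vertices. Suppose first that $G\ne K_{3,3}$ and $1v\in T$. After contracting an edge at a fourth outer vertex if necessary, we may assume that $23$ or $12$ is an edge. With $23$, we find a pyramid with apex $1$ and triangle $v23$. With $12$, we find a stretched wheel with hub $1$, rim $v,2,u,3$, and long spokes $1v$ and $1w3$.

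If $G=K_{3,3}$, then by symmetry $T$ contains $\{1u,1v\}$ or $\{1w,3u\}$. Deleting $3w$ in the first case yields a pyramid minor. Contracting $3w$ in the second yields a stretched wheel minor. ∎

A *1-sum* is a union of two graphs sharing exactly one vertex. If $G_1=(V_1,E_1\cup f)$ and $G_2=(V_2,E_2\cup f)$ share exactly the edge $f$ and its ends, their *2-sum* is $(V_1\cup V_2,E_1\cup E_2)$. Subdividing an edge is a 2-sum with $K_3$.

**Observation 2.4.** *Let $(G,T)$ be admissible, where $G$ is 2-connected and has a two-vertex cutset. Then $G$ is a 2-sum of graphs $G_1,G_2$ with fewer edges such that both pairs $(G_i,(T\cap E_i)\cup f)$ are admissible.*

Indeed, each side of the cutset contains a path of length at least two joining the ends of $f$.

### 2.2 Tame sets of coordinates

Let $Q\subseteq\mathbb R_+^E$ be a rational polyhedron. For $x\in Q$, let $K(x)$ be the linear space parallel to the smallest face of $Q$ containing $x$. A coordinate is *fixed* at $x$ if every vector of $K(x)$ vanishes on it.

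A set $T\subseteq E$ is *tame at $x$* if the following holds for every $Z\subseteq T$: if $K(x)\cap\{z:z_Z=0\}$ is a line, then this line is spanned by an integer vector whose entries on $T$ belong to $\{0,\pm1\}$. The set $T$ is *tame for $Q$* if it is tame at every point of $Q$.

A *$T$-box* is given by rational or infinite lower and upper bounds on the coordinates of $T$. Tameness passes to subsets of $T$, and to intersections of $Q$ with $T$-boxes.

**Lemma 2.5.** *Let $T$ be tame for $Q$.*

1. *For integer $c$ and $t\in T$, the concave function $\varphi(s)=\min\{c^\top x+sx_t:x\in Q\}$ has integer breakpoints. Here an endpoint of the interval where $\varphi$ is finite counts as a breakpoint.*
2. *A TDI system describing $Q$ remains TDI when the inequalities of a $T$-box are added.*

*Proof.* At a breakpoint $s$, the coordinate $x_t$ is not constant on the optimal face. This face is pointed, so $x_t$ varies along one of its one-dimensional faces. The latter has an integer direction $z$ with $z_t=1$. Thus $s=-c^\top z$ is an integer.

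For the second statement, add the bounds one at a time. With the bound $x_t\le u$, a finite optimum equals $\max_{s\ge0}(\varphi(s)-su)$. The least maximizer $s$ is zero or a breakpoint, hence an integer. Together with an integer optimal dual solution for $c+s\chi^t$, it forms an integer optimal dual solution. For the bound $x_t\ge\ell$, use $\max_{s\ge0}(\varphi(-s)+s\ell)$. ∎

**Lemma 2.6.** *For $i=1,2$, let $T_i\cup f$ be tame for $Q_i\subseteq\mathbb R_+^{E_i\cup f}$. Let $Q$ be the projection on $E_1\cup E_2$ of*
$$\widetilde Q=\{(x^1,x^2)\in Q_1\times Q_2:\ x_f^1+x_f^2=a+b\}.$$
*Then $T_1\cup T_2$ is tame for $Q$.*

*Proof.* Consider a line $K(x)\cap\{z_Z=0\}$, where we may take $x$ rational. After fixing the coordinates of $Z$ by boxes, we may assume that $Z=\emptyset$. The line is then the projection of the direction $(z^1,z^2)$ of a one-dimensional face of $\widetilde Q$. Let $(x^1,x^2)$ be in the relative interior of that face. Then $(z^1,z^2)$ spans the subspace of $K(x^1)\times K(x^2)$ on which the two $f$-coordinates sum to zero.

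If $z_f^1=0$, then $(z^1,0)$ and $(0,z^2)$ both belong to this subspace. Hence one of them is zero, say the second, and $z^1$ spans $K(x^1)\cap\{z_f=0\}$. Tameness for $Q_1$ concludes.

Otherwise, each $K(x^i)$ is the line spanned by $z^i$. Scale so that $z_f^1=1=-z_f^2$. Then each $z^i$ is integer, with entries in $\{0,\pm1\}$ on $T_i$. ∎

### 2.3 The partition polyhedron

Unless stated otherwise, $a>b\ge1$ are arbitrary integers and partitions have at least two classes. We write $\rho(\mathcal P)=a(|\mathcal P|-1)+b$. A partition is *tight* at $x$ if $x(\delta(\mathcal P))=\rho(\mathcal P)$. In particular, a cut is tight if its value is $a+b$. The *support* of $x$ is the spanning subgraph formed by the edges with $x_e>0$.

The polyhedron $R(G\setminus e)$ is the face $x_e=0$ of $R(G)$, and $R(G/e)$ is a coordinate projection of $R(G)$. Hence integrality passes to connected minors.

**Observation 2.7.** *Let $x\in R(G)$.*

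1. *Each class of a tight partition, and the complement of each such class, induces a connected subgraph of the support of $x$.*
2. *An edge $e$ with $x_e>a$ belongs to $\delta(\mathcal P)$ for at most one tight partition $\mathcal P$.*
3. *If $e\in\delta(\mathcal P)$, then $x(\delta(\mathcal P)\setminus e)\ge\rho(\mathcal P)-(a+b)$. This uses only nonnegativity and the inequalities that do not involve $e$.*

*Proof.* Splitting a disconnected class of a tight partition $\mathcal P$ would give a violated inequality. Suppose that the complement of a class $S$ splits into two nonempty sets with no support edge between them. Merging either set into $S$ gives two partitions. Their $x$-values sum to $\rho(\mathcal P)$, while their right-hand sides sum to $\rho(\mathcal P)+b$, a contradiction.

If $x_e>a$, a tight partition separating the ends of $e$ has two classes, since otherwise merging the classes of these ends gives a violated inequality. The symmetric difference of two distinct tight cuts containing $e$ would have value less than $2b<a+b$.

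The last statement is trivial when $|\mathcal P|=2$. Otherwise, merge the classes of the ends of $e$. ∎

**Lemma 2.8.** *If $G$ is a 1-sum of $G_1$ and $G_2$, then $R(G)=R(G_1)\times R(G_2)$. If $G$ is their 2-sum, then $R(G)$ is the polyhedron $Q$ of Lemma 2.6 with $Q_i=R(G_i)$.*

*Proof.* We treat the 2-sum. The 1-sum needs only the arguments for partitions that do not separate the ends of $f$.

Let $x$ be the projection of $(x^1,x^2)\in\widetilde Q$. Let $\mathcal P_i$ be the trace on $V_i$ of a partition $\mathcal P$; a trace may have a single class. If $\mathcal P$ does not separate the ends of $f$, then $|\mathcal P_1|+|\mathcal P_2|\ge|\mathcal P|+1$. If it does, then $|\mathcal P_1|+|\mathcal P_2|\ge|\mathcal P|+2$. In both cases, adding the inequalities of the nontrivial traces gives $x(\delta(\mathcal P))\ge\rho(\mathcal P)$.

Conversely, let $x\in R(G)$. A partition of $V_i$ that does not separate the ends of $f$ *extends* to $V$, by adding the other vertices to the class of these ends. So its inequality holds. Two partitions $\mathcal P_1,\mathcal P_2$ that separate the ends of $f$ *glue* into a partition $\mathcal P$ of $V$ with
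$$\rho(\mathcal P)=\rho(\mathcal P_1)+\rho(\mathcal P_2)-(a+b).\tag{2}$$
Let $\xi_i$ be the maximum of $\rho(\mathcal P_i)-x(\delta(\mathcal P_i)\setminus f)$ over these partitions. Then $\xi_1+\xi_2\le a+b$ by (2), and $\xi_i\le a+b$ by Observation 2.7(3). We can therefore choose $x_f^i\ge\max\{0,\xi_i\}$ with $x_f^1+x_f^2=a+b$. ∎

**Observation 2.9.** *The set of all edges is tame for $R(K_3)$, and $R(K_3)$ meets every integer box in an integer polyhedron.*

*Proof.* The three cuts cannot all be tight, because $3(a+b)/2<2a+b$. Two cuts and the all-one row form an interval matrix, which is totally unimodular. ∎

### 2.4 Packings and uncrossing

A *packing* is a nonnegative vector $y$ indexed by the partitions. Its *value* is $\sum\rho(\mathcal P)y_{\mathcal P}$. Its *load* $\mu(uv)$ on a pair of vertices is the total weight of the partitions separating $u$ and $v$. For $c\ge0$, it is a *$c$-packing* if $\mu\le c$ on $E$. The maximum value of a $c$-packing is
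$$\tau_G(c)=\min\{c^\top x:x\in R(G)\}.$$
System (1) is TDI if and only if an integer packing attains this value for every $c\in\mathbb Z_+^E$.

Fix a root $r\in V$. The *shores* of a partition are its classes not containing $r$, together with their union. A family of partitions is *laminar* if all its shores form a laminar family. A packing is laminar if the partitions it uses form a laminar family.

The next proof uses standard uncrossing and the decomposition of regular cross-free families [11, Lemma 15.3.1]. See [16] for a related uncrossing of partitions.

**Lemma 2.10.**

1. *Every packing can be replaced by a laminar one with no smaller value and no larger loads.*
2. *Let $c$ be integer. If a laminar $c$-packing has integer loads $\mu(rv)$ for all $v\ne r$, then some integer $c$-packing has no smaller value.*
3. *If $x\in R(G)$ and $x>0$, then $K(x)$ is defined by the equations $z(\delta(\mathcal P))=0$ of a laminar family of tight partitions. In particular, $\dim K(x)\ge|E|-2|V|+3$.*

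*Proof.* Consider pairs $(\alpha,\beta)$ of nonnegative weightings of the nonempty subsets of $V\setminus r$ such that
$$\sum_{S\ni v}\alpha_S=\sum_{S\ni v}\beta_S=:\pi_v\qquad\text{for all }v\ne r.$$
The value of such a pair is $a\sum\alpha_S+b\sum\beta_S$. Its load, on all pairs of vertices, is $\frac12\sum(\alpha_S+\beta_S)\chi^{\delta(S)}$. A packing gives a pair with the same value and load: put the weight of each partition in $\alpha$ on its classes avoiding $r$, and in $\beta$ on their union.

Conversely, suppose that the sets used by a pair form a laminar family, and let $U$ be a maximal one. If $\beta_U>0$, then the maximal $\alpha$-sets $S_1,\dots,S_m$ inside $U$ partition $U$. Transfer as much weight as possible from these sets to the partition $\{V\setminus U,S_1,\dots,S_m\}$. If $\beta_U=0$, do the same with $\alpha$ and $\beta$ exchanged. This does not decrease the value, since $a+mb\le ma+b$. Repeating gives a laminar packing with the same load and no smaller value, and it is integer if the pair is.

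(1) Among the pairs with the given value and no larger loads, take one of minimum total load. Suppose that two of its sets $S,S'$ intersect and are not nested. If both are used by $\alpha$, or both by $\beta$, move some weight to $S\cap S'$ and $S\cup S'$. If $S$ is used by $\alpha$ and $S'$ by $\beta$, move some weight to $S\setminus S'$ in $\alpha$ and to $S'\setminus S$ in $\beta$. Either operation gives a pair of the same value, increases no load, and decreases some load. Thus the chosen pair is laminar.

(2) Let $\mathcal L$ consist of the shores and the singletons of $V\setminus r$. Maximize the value over the pairs supported on $\mathcal L$ that have $\pi_v=\mu(rv)$ and load at most $c$. Use the variables $A_S=\sum_{S'\supseteq S}\alpha_{S'}$ and $B_S=\sum_{S'\supseteq S}\beta_{S'}$. They are nonnegative, do not decrease from a member of $\mathcal L$ to its children, and equal $\pi_v$ on $\{v\}$. The load of an edge $uv$ is $\pi_u+\pi_v-A_S-B_S$, where $S$ is the least member containing $u$ and $v$. It is constant if no such member exists.

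In the variables $(A,-B)$, all constraints are integer bounds on variables or on differences of two variables. Hence there is an integer optimum.

(3) Let $c$ belong to the cone generated by the tight rows. By (1), some laminar $c$-packing has value $c^\top x$. It uses only tight partitions, and its load on $E$ is $c$ because $x>0$. Thus the cone is covered by the spans of finitely many laminar families of tight partitions, and one of these spans contains it. Finally, a laminar family has at most $2|V|-3$ shores, and their cuts span its rows. ∎

**Remark 2.11.** This already shows that $R(K_4)$ is integer for the odd system. By Lemma 2.10(3), each vertex of $R(K_4)$ has a zero coordinate. It is thus a vertex of $R(K_4\setminus e)$, which is integer by [5].

## 3 Three noninteger polyhedra

In this section, $(a,b)=(h+1,h)$ with $h\ge1$. Let $p$ be the even number and $q$ the odd number among $a,b$. Note that $b\le q\le2b$.

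**Lemma 3.1.** *If $G$ is an obstruction, then $R(G)$ is not integer.*

*Proof.* For each obstruction, we give a point $x\in R(G)$ and disjoint sets $U_1,U_2,U_3$ with tight cuts. The edges of $\delta(U_1\cup U_2\cup U_3)$ will be fixed at $x$, with an even integer total value $\sigma$. On the smallest face containing $x$, the edges between different sets $U_i$ then have total value $(3(a+b)-\sigma)/2$. Since $a+b$ is odd, this face has no integer point.

We use two facts about simple graphs.

**(a)** If $x\in R(G)$ and $x_e\in\{a,b\}$, then replacing $e$ by a path with values $a$ and $x_e$ preserves feasibility. This follows from Lemma 2.8, as $(a,a,b)\in R(K_3)$.

**(b)** Let $x\ge0$ satisfy $x(E)=a(|V|-1)+b$. Then $x\in R(G)$ provided that $x(E[S])\le a(|S|-1)$ for all nonempty $S\subsetneq V$. It suffices to check the sets inducing an edge or a 2-connected graph. For $S=V\setminus v$, the condition reads $x(\delta(v))\ge a+b$. Moreover, every edge of value $a$ is fixed at such a point: the partition into singletons is tight, and remains so when the ends of the edge are merged.

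*The pyramid.* On $K_4$ with vertices $r,v_1,v_2,v_3$, set
$$x_{v_1v_2}=x_{v_1v_3}=\tfrac q2,\qquad x_{v_2v_3}=b-\tfrac q2,\qquad x_{rv_1}=p,\qquad x_{rv_2}=x_{rv_3}=a.$$
Each $\delta(v_i)$ is tight, and every other cut has value at least $2a$. Also $x(E)=3a+2b-q/2\ge3a+b$, and no edge has value above $a$. Hence $x\in R(K_4)$.

By (a), subdivide $rv_i$ with a vertex $m_i$, giving the value $a$ to $v_im_i$. Let $U_i=\{v_i,m_i\}$. Both $\delta(U_i)$ and $\{\{v_i\},\{m_i\},V\setminus U_i\}$ are tight, so $v_im_i$ is fixed. If $x_{rm_i}=a$, then $\delta(v_i)$ is tight. If $x_{rm_i}=b$, then $\delta(m_i)$ is tight. Either way, $rm_i$ is fixed. Here $\sigma=p+2a$.

*The prism.* Let the triangles be $v_1v_2v_3$ and $w_1w_2w_3$. Keep the above values on the first one, and set
$$x_{v_1w_1}=p,\qquad x_{v_2w_2}=x_{v_3w_3}=a,\qquad x_{w_1w_2}=x_{w_2w_3}=1+\tfrac q2,\qquad x_{w_1w_3}=b-\tfrac q2.$$
Then $x(E)=5a+b$. Edges have value at most $a$, and triangles at most $2a$. The quadrilaterals have values $3a$, $3a$ and $p+a+b$. Each $\delta(v_i)$ is tight, and the cuts $\delta(w_i)$ have values $a+p$, $a+q+2$ and $2a$. Thus (b) applies.

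The matching edges of value $a$ are fixed. If $p=b$, then $\delta(v_1)$, $\delta(w_1)$ and $\{\{v_1\},\{w_1\},V\setminus\{v_1,w_1\}\}$ are tight, so $v_1w_1$ is fixed too. Take $U_i=\{v_i\}$. Again $\sigma=p+2a$.

*The stretched wheel.* On $W_4$ with rim $v_1v_2v_3v_4$, set
$$x_{rv_1}=x_{rv_2}=\tfrac12,\qquad x_{rv_3}=x_{rv_4}=b,$$
$$x_{v_1v_2}=b-\tfrac12,\qquad x_{v_2v_3}=x_{v_4v_1}=a,\qquad x_{v_3v_4}=\tfrac32.$$
Then $x(E)=4a+b$. Edges have value at most $a$, and triangles at most $2a$. The cuts of $r,v_1,v_2$ are tight, and those of $v_3,v_4$ have value $a+b+3/2$. Thus $x\in R(W_4)$ by (b).

Subdivide $rv_3$ and $rv_4$ by (a), keeping the value $b$ on the edges at $r$. The total value becomes $6a+b$, so the four edges of value $a$ are fixed. The cuts of the two new vertices are tight, so their edges to $r$ are fixed as well. Take $U_1=\{v_1\}$, $U_2=\{v_2\}$ and $U_3=\{r\}$. Here $\sigma=2a+2b$. ∎

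**Theorem 3.2.** *Let $(a,b)=(h+1,h)$. If $R(G)$ meets every integer $T$-box in an integer polyhedron, then $(G,T)$ is admissible.*

*Proof.* We show that the hypothesis survives when $f\in T$ is subdivided and removed from $T$. Let $B$ be an integer $(T\setminus f)$-box. Form $\widetilde Q$ from $Q_1=R(G)\cap B$ and $Q_2=R(K_3)$.

At a vertex $(x^1,x^2)$ of $\widetilde Q$, we have $\dim K(x^1)+\dim K(x^2)\le1$. So some $x^i$ is a vertex of $Q_i$, and both $f$-coordinates are integers. Each $x^i$ is a vertex of the slice of $Q_i$ obtained by fixing its $f$-coordinate. It is therefore integer, by the hypothesis and Observation 2.9. By Lemma 2.8, the hypothesis survives.

It follows that $R(G^T)$ is integer. Integrality passes to connected minors, so Lemma 3.1 concludes. ∎

## 4 Face directions of $R(G)$

We return to arbitrary $a>b\ge1$ and prove that $T$ is tame whenever $(G,T)$ is admissible. Induction reduces the problem to positive points and 3-connected graphs. The next two lemmas treat the infinite families of Theorem 2.1.

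For wheels, eliminating the spokes leaves at most two nontrivial equations.

**Lemma 4.1.** *Let $x>0$ belong to $R(W_n)$. Let $T$ be the rim $C$, or the rim together with one spoke $e$ such that $x_e<a-b$. Then $T$ is tame at $x$.*

*Proof.* For $f\in C$, set $d_f=\max\{0,a-x_f\}$, and let $L=\{f\in C:x_f\le a\}$. An *arc* is a nonempty proper set $U$ of consecutive rim vertices. Let $C[U]$ be the set of rim edges inside $U$, and define
$$g(U)=x(\delta(U))-d(C[U])-(a+b),\qquad g_0=x(\delta(r))-d(C)-b.$$

By Observation 2.7(1), a tight partition has one of three forms.

- Its edge set is $\delta(U)\cup J$, where $U$ is an arc and $J\subseteq C[U]$. For a given $U$, the least slack of such a partition is $g(U)\ge0$. We call $U$ *tight* if $g(U)=0$.
- Its edge set is $\delta(r)\cup J$, where $J\subseteq C$ and $|J|\ge2$. The slack is then at least $g_0$. If two rim edges have $d_f>0$, the least slack is $g_0$. Otherwise $g_0>0$, since $d(C)<a$. In either case $g_0\ge0$.
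- It is the cut $\delta(r)$.

In the first two forms, tightness forces $J$ to contain the available edges with $x_f<a$ and to avoid those with $x_f>a$. An available edge with $x_f=a$ may be included or not, so it is fixed.

By Lemma 2.10(3), there is thus a laminar family $\mathcal L$ of tight arcs such that $K(x)$ is defined by $z_f=0$ for the fixed rim edges and by
$$z(\delta(U))+z(L\cap C[U])=0\qquad\text{for }U\in\mathcal L,\tag{3}$$
$$z(\delta(r))+z(L)=0\qquad\text{if }g_0=0,\tag{4}$$
$$z(\delta(r))=0\qquad\text{if $\delta(r)$ is tight}.\tag{5}$$

**Claim 4.1.** *A rim edge $f$ joining two disjoint tight arcs belongs to $L$. If both arcs lie in a common tight arc, then $f$ is fixed.*

*Proof.* The first statement follows from Observation 2.7(2). If $f\in L$ joins disjoint arcs $U',U''$ whose union is an arc, then
$$g(U'\cup U'')=g(U')+g(U'')+b-x_f.$$
Applied to the two tight arcs, this gives $x_f\le b$. Applied to the two pieces into which $f$ splits the common arc, it gives $x_f\ge b$. The argument holds throughout the relative interior of the smallest face containing $x$, so $f$ is fixed. ∎

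**Claim 4.2.** *Suppose that $\delta(r)$ is tight. Let $\mathcal L$ have $m$ maximal members, and let $\sigma$ be the total value of the spokes meeting none of them. Then $\sigma\ge(m-1)(a-b)$.*

*Proof.* From $g_0\ge0$ we get $d(C)\le a$. Sum the equations $g(U)=0$ over the maximal members, and use $x_f\ge a-d_f$ on their boundary rim edges. This gives
$$m(a+b)\ge(a+b-\sigma)+2ma-2d(C),$$
which implies the claim. ∎

Delete the columns of the fixed rim edges. Let the *root row* be (4) if it is present, and otherwise (5) if it is present. If both are present, replace (5) by $z(L)=0$.

From each row (3), subtract the original rows of the children of $U$. From the root row, subtract the original rows of the maximal members of $\mathcal L$. Each spoke now occurs in at most one row, with coefficient $1$. Discard the rows containing a spoke outside $T$. The remaining rows define the projection of $K(x)$ on $T$, and every integer point of this projection lifts to an integer point of $K(x)$. It therefore suffices to show that they form a totally unimodular matrix.

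By Claim 4.1, a reduced row (3) has entries in $\{0,1\}$ on $L$ and in $\{0,\pm1\}$ elsewhere. If it contains no spoke, then $U$ is the union of its children and the row is zero.

Suppose that the root row is not discarded. Then the maximal members of $\mathcal L$ cover all rim vertices except possibly the end of $e$. If $\delta(r)$ is tight, Claim 4.2 forces $m=1$, and then the root row contains $e$. Whether it comes from (4) or (5), the reduced root row thus has entries in $\{0,-1\}$ on $C$. If it contains no spoke, then it is supported on $L$ by Claim 4.1, and the row $z(L)=0$ is absent.

So at most two nonzero rows remain. Up to sign, one contains $e$ and has entries in $\{0,1\}$ on $L$ and in $\{0,\pm1\}$ elsewhere. The other is a $0/1$ row supported on $L$. Such a matrix is totally unimodular. ∎

For $K_{3,n}$, the outer vertices interact through at most four equations. We encode this interaction by a signed graph on four nodes.

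**Lemma 4.2.** *Let $K_{3,n}\subseteq G\subseteq K_{3,n}^+$ with $n\ge1$, and let $x>0$ belong to $R(G)$. If $T$ is not tame at $x$, then one of the following holds.*

1. *$T$ contains the three edges at some outer vertex.*
2. *$T$ contains an outer edge, and contains all terminal edges of $G$ at some terminal $i$. Moreover, if $n=1$, then $T$ contains the outer edge at $i$; and if $G$ has no terminal edge, then $|T|\ge2$.*

*Proof.* Throughout, $\{i,j,k\}=\{1,2,3\}$. A partition has *type $i$* if its trace on the terminals is $\{\{i\},\{j,k\}\}$, and *type $0$* if it separates all three. By Observation 2.7(1), every other tight partition is the cut of an outer vertex. Also, in a tight partition, each outer vertex is a singleton or shares a class with a terminal.

The *elements* are the outer vertices and the terminal edges. When an outer vertex $v$ is understood, write $x_i=x_{vi}$ and $\bar x=x_1+x_2+x_3$, and similarly for $z$. Define
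$$\lambda_0(v)=\min\{\bar x-x_1,\ \bar x-x_2,\ \bar x-x_3,\ \bar x-a\},\qquad \lambda_i(v)=\min\{x_i,\ \bar x-x_i,\ \bar x-a\}.$$
The terms correspond to the possible positions of $v$, with $\bar x-a$ corresponding to a singleton. Note that $\lambda_i(v)=\min\{x_i,\lambda_0(v)\}$. For a terminal edge $ij$, set $\lambda_0=\lambda_i=\lambda_j=x_{ij}$ and $\lambda_k=0$.

With sums taken over all elements, the partition inequalities give $\sum\lambda_i\ge a+b$ and $\sum\lambda_0\ge2a+b$. Let $I\subseteq\{0,1,2,3\}$ be the set of types for which equality holds. Each element satisfies $\lambda_i\le\lambda_0\le\lambda_j+\lambda_k$. Hence the following sums have nonnegative terms:
$$\sum(\lambda_0-\lambda_i)\le a\quad\text{if }0\in I,\text{ with equality exactly when }i\in I;\tag{6}$$
$$\sum(\lambda_j+\lambda_k-\lambda_0)\le b\quad\text{if }j,k\in I.\tag{7}$$

*The local spaces.* For an outer vertex $v$, let $K_v\subseteq\mathbb R^3$ be defined by two requirements. First, $\bar z=0$ if $\bar x=a+b$. Second, for each $\theta\in I$, all terms attaining $\lambda_\theta(v)$ have the same derivative $\partial_\theta z$ along $z$. For a terminal edge, the local space is $\mathbb R$, and $\partial_\theta$ is the derivative of $\lambda_\theta$.

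The tight partitions of a type in $I$ arise by choosing a minimizing term independently at each outer vertex. Therefore $K(x)$ consists of the vectors in the product of the local spaces with $\sum\partial_\theta z=0$ for all $\theta\in I$.

For $\theta\notin I$, we are free to choose the linear form $\partial_\theta$, and we do so below. Let $\mathbf u_0,\dots,\mathbf u_3$ be the unit vectors of $\mathbb R^4$, let $\partial=\sum_\theta\partial_\theta\mathbf u_\theta$, and put $\mathbf p_{ij}=\mathbf u_0+\mathbf u_i+\mathbf u_j$.

A *move* is a primitive integer vector of minimal support in a local space. Every vector of a local space is a linear combination of moves supported within its own support. The move of a terminal edge $ij$ has image $\mathbf p_{ij}$ under $\partial$, up to sign. Outer vertices fall into three classes.

- **Class A:** all $x_l<a$. Let $D=\{l\in I\setminus\{0\}:x_l\ge\bar x-a\}$. Take $\partial_\theta z=\bar z$ for $\theta\in D\cup\{0\}$, and $\partial_lz=z_l$ otherwise. By (7), $|D|\ge2$ implies $\bar x=a+b$.
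- **Class B:** $x_i\ge\max\{a,x_j+x_k\}$. Take $\partial z=z_j\mathbf p_{ij}+z_k\mathbf p_{ik}$. Equations other than $\bar z=0$ can arise only if $0\in I$ or $i\in I$.
- **Class C:** $x_i$ is a largest entry and $a\le x_i<x_j+x_k$. Take $\partial_0z=z_j+z_k$ and $\partial_lz=z_l$ for $l=1,2,3$. If $0\in I$ and $x_j=x_i$, then $\lambda_0-\lambda_k=x_j$, so (6) gives $x_i=x_j=a$.

The table lists the resulting equations and all possible moves, up to sign and up to exchanging $j$ and $k$. Here $\mathbf e_1,\mathbf e_2,\mathbf e_3$ are the unit vectors of $\mathbb R^3$.

| Class | Equations of $K_v$ | Possible moves and their images |
|---|---|---|
| A1: $\bar x=a+b$ | $\bar z=0$; possibly $z_l=0$ for some indices $l\in D$ | $\mathbf e_j-\mathbf e_k\mapsto\mathbf u_j-\mathbf u_k$, omitting terms indexed by $D$ |
| A2: $\bar x>a+b$, $D=\emptyset$ | none | $\mathbf e_l\mapsto\mathbf u_0+\mathbf u_l$ |
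| A3: $\bar x>a+b$, $D=\{i\}$ | possibly $z_j+z_k=0$ | $\mathbf e_i\mapsto\mathbf u_0+\mathbf u_i$; $\ \mathbf e_j\mapsto\mathbf p_{ij}$; $\ \mathbf e_j-\mathbf e_k\mapsto\mathbf u_j-\mathbf u_k$ |
| B | possibly $z_i=0$; at most one of $\bar z=0$ and $z_i=z_j+z_k$ | $\mathbf e_i\mapsto0$; $\ \mathbf e_j,\ \mathbf e_j\pm\mathbf e_i\mapsto\mathbf p_{ij}$; $\ \mathbf e_j-\mathbf e_k\mapsto\mathbf u_j-\mathbf u_k$ |
| C | $z_l=0$ whenever $0\in I$ and $x_l=x_i=a$ | $\mathbf e_i\mapsto\mathbf u_i$; $\ \mathbf e_j\mapsto\mathbf u_0+\mathbf u_j$ |

*The signed graph.* Since $T$ is not tame, there are $Z\subseteq T$ and $t\in T$ such that $K(x)\cap\{z_Z=0\}$ is spanned by a noninteger vector $z$ with $z_t=1$. Put $N=Z\cup t$. A move is *free* if it vanishes on $N$. Let $\Psi$ consist of the images of the free moves and the vectors $\mathbf u_\theta$ with $\theta\notin I$.

**Claim 4.3.** *Some integer vector in the span of $\Psi$ is not an integer combination of $\Psi$.*

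*Proof.* Choose a move $m$ that vanishes on $Z$ and has $m_t=1$. Then $z-m$ is a linear combination of free moves, so $\partial m$ lies in the span of $\Psi$. If it were an integer combination of $\Psi$, adding an integer combination of free moves to $m$ would give a vector of $K(x)$. That integer vector would vanish on $Z$ and equal $1$ on $t$, so it would be $z$. ∎

Change coordinates by $\mathbf u_0=2\mathbf g_0$ and $\mathbf u_i=\mathbf g_i-\mathbf g_0$. The lattice $\mathbb Z^4$ becomes the lattice of integer vectors with even coordinate sum. Apart from $2\mathbf g_0$, the nonzero members of $\Psi$ have the form $\pm\mathbf g_\theta\pm\mathbf g_{\theta'}$ with $\theta\ne\theta'$. Regard them as the edges of a graph on $\{0,1,2,3\}$, with $2\mathbf g_0$ as a loop. Thus $\mathbf u_i$ and $\mathbf u_0+\mathbf u_i$ join $i$ to $0$, while $\mathbf u_i-\mathbf u_j$ and $\mathbf p_{ij}$ join $i$ to $j$.

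Call a component *full* if its vectors span all its coordinates. A full component generates all integer vectors of even sum on its coordinates. In any other component, changing signs of coordinates turns every edge into a difference of unit vectors. Such a component generates all integer vectors in its span, and these have even sum.

By Claim 4.3, there are therefore two full components. A full component avoiding $0$ has at least two nodes. So one full component contains $0$, and we may assume that the other, $\Sigma$, contains $2$ and $3$. Note that $\Sigma\subseteq I$.

Call an outer vertex $w$ *central* if it belongs to class A2 or C. A move $\mathbf e_l$ of such a vertex joins $l$ to $0$. Hence, for each $l\in\Sigma$,
$$wl\in N,\quad\text{or else $0\in I$ and $x_{wl}=a$ is a largest entry at $w$.}\tag{8}$$

**Claim 4.4.** *If $1,2,3\in I$, then there is a central vertex.*

*Proof.* As $3(a+b)<2(2a+b)$, some element satisfies $\lambda_1+\lambda_2+\lambda_3<2\lambda_0$. Since $\lambda_j+\lambda_k\ge\lambda_0$, it has $\lambda_l<\lambda_0$ for $l=1,2,3$. It is thus an outer vertex with $\lambda_l=x_l$, and it is not in class A3 or B. Moreover $\bar x<2(\bar x-a)$, which excludes class A1. ∎

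If $\Sigma=\{1,2,3\}$, then $\{0\}$ is a full component, so $0\notin I$. Claim 4.4 and (8) give outcome 1.

Assume now that $\Sigma=\{2,3\}$. Then all terminal edges at $1$ belong to $N$. Both $\mathbf u_2-\mathbf u_3$ and $\mathbf p_{23}$ are images of free moves. Let $v'$ be an element with a free move of image $\mathbf p_{23}$. It is the edge $23$, or an outer vertex of class A3 or B with $i\in\{2,3\}$. In the latter case, it also has a move of image $\mathbf p_{1i}$. That move is not free, so $v'$ has an edge in $N$.

To obtain outcome 2, it remains to find an outer vertex $w\ne v'$ with an edge in $N$, this edge being $w1$ if $n=1$.

*Case 1: $I\ne\{2,3\}$.* There is a central vertex $w$. If $1\in I$, this is Claim 4.4. Otherwise $I=\{0,2,3\}$, and the full component containing $0$ has no loop. So some free move has image $\mathbf u_0+\mathbf u_1$. Since $1\notin I$, the table shows that it belongs to a central vertex.

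We have $w\ne v'$. Also $n\ge2$, because $\mathbf u_2-\mathbf u_3$ comes from a noncentral outer vertex.

Suppose that $w2,w3\notin N$. By (8), $0\in I$ and $x_{w2}=x_{w3}=a\ge x_{w1}$, so $\lambda_0(w)-\lambda_1(w)=a$. By (6), $1\in I$ and $\lambda_0(v')=\lambda_1(v')$. But when $1\in I$, each of the three possibilities for $v'$ has $\lambda_1<\lambda_0$, a contradiction.

*Case 2: $I=\{2,3\}$.* Let $w$ have a free move of image $\mathbf u_2-\mathbf u_3$. This move is $\mathbf e_2-\mathbf e_3$. The vertex $w$ is in class A1 with $D=\emptyset$, or in class B with $i=1$. In both cases $w\ne v'$ and $K_w=\{\bar z=0\}$. So $\mathbf e_2-\mathbf e_1$ is also a move. Its image joins $1$ to $2$, so it is not free. As $w2\notin N$, we conclude that $w1\in N$. ∎

**Theorem 4.3.** *If $(G,T)$ is admissible, then $T$ is tame for $R(G)$.*

*Proof.* We use induction on $|E|$. Let $x\in R(G)$. If $x_e=0$ for some $e$, apply induction to $G\setminus e$. So assume that $x>0$.

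Suppose that $e,e'$ are parallel, and consider a line $K(x)\cap\{z_Z=0\}$. If neither edge is in $Z$, the line is spanned by $\chi^e-\chi^{e'}$. If $e'\in Z$, transfer its value to $e$ and apply induction to $G\setminus e'$. So assume that $G$ is simple.

The case $G=K_2$ is immediate, and $K_3$ is covered by Observation 2.9. For a 1-sum, $R(G)$ is a product and induction applies. For a two-vertex cutset, use Observation 2.4 and Lemmas 2.6 and 2.8. We are left with the graphs of Theorem 2.1.

*The graph $K_5$.* Any two adjacent edges are consecutive spokes of a spanning $W_4$. Hence $T$ is a matching and $|T|\le2$. By Lemma 2.10(3), $\dim K(x)\ge3$. So a line $K(x)\cap\{z_Z=0\}$ has $Z=T$ and vanishes on $T$.

*The wheels $W_n$, $n\ge5$.* By Lemma 2.3(2), $T$ lies in the rim, and Lemma 4.1 applies.

For the other graphs we use Lemma 4.2. Its outcome 1 is excluded by Lemma 2.3, so we need only exclude outcome 2.

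*The graph $K_4$.* Outcome 2 would put all three edges at a terminal in $T$.

*The wheel $W_4$.* We may choose the hub and either pair of opposite rim vertices as terminals. If $T$ contains at most one spoke, choose them so that neither terminal edge is in $T$. Every terminal meets a terminal edge, so outcome 2 fails.

Otherwise, $T$ contains exactly two spokes, and they are opposite. It contains no rim edge: a spoke and a rim edge of $T$ at the same rim vertex would yield a pyramid, after deleting the spoke at the other rim neighbor of that vertex. Choose the two spokes of $T$ as terminal edges. Then $T$ has no outer edge.

*The graph $K_5\setminus e$.* Under outcome 2, every terminal meets a terminal edge of $T$. So $T$ contains an outer edge $iv$ and a terminal edge $ij$. They are consecutive spokes of a spanning $W_4$ with hub $i$, a contradiction.

*The graphs between $K_{3,n}$ and $K_{3,n}^+$, $n\ge3$.* Outcome 2 contradicts Lemma 2.3(3). ∎

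A spoke of a large wheel does not form an admissible set. We shall need the fact that it is nevertheless tame near zero.

**Corollary 4.4.** *Let $e$ be a spoke of $W_n$ and let $C$ be the rim. Then $C\cup e$ is tame for $R(W_n)\cap\{x_e\le\frac12\}$.*

*Proof.* We use induction on $n$. Let $H$ be the support of a point of this polyhedron. If $H=W_n$, apply Lemma 4.1. If $H$ avoids $e$ or is series–parallel, apply Observation 2.2 and Theorem 4.3 to $H$.

Otherwise, $H$ contains the rim and at least three spokes, including $e$. It arises from a smaller wheel by subdividing rim edges. The result follows from induction, Observation 2.9, and Lemmas 2.6 and 2.8. ∎

## 5 Total dual integrality

We first treat the basic graphs. Tameness forces the optimal packings of a minimal counterexample to saturate many edges. This makes the loads at a suitable root integer, and Lemma 2.10(2) then provides an integer packing.

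**Lemma 5.1.** *System (1) is TDI for $K_5$, for every wheel, and for every $K_{3,n}^+$ with $n\ge0$.*

*Proof.* Suppose not. Among the vectors $c\in\mathbb Z_+^E$ with no integer optimal $c$-packing, choose one with $c(E)$ minimum. Let $F=E$ for $K_5$ and the wheels, and let $F$ be the set of terminal edges for $K_{3,n}^+$. Let $x\in R(G)$ minimize $c^\top x$.

**Claim 5.1.** *Every optimal $c$-packing has $\mu(e)=c_e$ for all $e\in F$.*

*Proof.* By Observation 2.2, Theorem 4.3 and Corollary 4.4, the set $\{e\}$ is tame for $Q=R(G)\cap\{x_e\le\frac12\}$. Suppose that $\mu(e)<c_e$. Then $c_e\ge1$, and $x_e=0$ by complementary slackness.

The function $\varphi(s)=\min\{c^\top x'+sx'_e:x'\in Q\}$ equals $\tau_G(c)$ for $\mu(e)-c_e\le s\le0$. Its breakpoints are integers by Lemma 2.5(1), so $\varphi(-1)=\tau_G(c)$. Thus $x$ is optimal for $c-\chi^e$ over $Q$. Since $x_e<\frac12$, it is also optimal over $R(G)$, by convexity.

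Hence $\tau_G(c-\chi^e)=\tau_G(c)$. By minimality, there is an integer optimal $(c-\chi^e)$-packing. It is an optimal $c$-packing, a contradiction. ∎

Take as root $r$ any vertex of $K_5$, the hub of the wheel, or terminal $1$ of $K_{3,n}^+$. Let $\mu$ be the load of an optimal laminar $c$-packing. By Lemma 2.10(2), we reach a contradiction once all loads $\mu(rv)$ are shown to be integers. For $K_5$ and the wheels, this is Claim 5.1.

For $K_{3,n}^+$, the loads are integer on the terminal edges by Claim 5.1, and on the support of $x$ by complementary slackness. It remains to consider an outer vertex $v$ with $x_{v1}=0$.

Suppose that $v$ has a single neighbor $i$ in the support. By Observation 2.7(1), the only tight partition that can separate $v$ from $i$ is the cut $\delta(v)$. So $\mu(v1)=\mu(vi)+\mu(i1)$ is an integer.

Otherwise, its neighbors in the support are $2$ and $3$. The load $\mu$ is a nonnegative combination of the cuts of the shores. By Observation 2.7(1), none of these cuts separates $\{v,1\}$ from $\{2,3\}$. By laminarity, and after exchanging $2$ and $3$ if necessary, none separates $\{v,3\}$ from $\{1,2\}$. Every other cut contributes equally to the two sides of
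$$\mu(v1)+\mu(23)=\mu(v3)+\mu(12).$$
Hence $\mu(v1)$ is an integer. ∎

**Theorem 5.2.** *Let $a>b\ge1$ be integers and let $(G,T)$ be admissible. Then System (1), together with arbitrary rational bounds on the variables of $T$, is TDI.*

*Proof.* By Theorem 4.3 and Lemma 2.5(2), it suffices to treat $T=\emptyset$. We use induction on $|E|$. Let $c\in\mathbb Z_+^E$.

The case $G=K_2$ is immediate. Deleting the more expensive of two parallel edges does not change the set of $c$-packings. For a 1-sum, extend integer optimal packings of the two summands to $G$; their sum is optimal by Lemma 2.8. So assume that $G$ is simple and 2-connected.

Suppose that $G$ has a two-vertex cutset, and take $G_1,G_2$ as in Observation 2.4. For $s\ge0$, let $\varphi_i(s)$ be the value of $\tau_{G_i}$ with cost $c$ on $E_i$ and cost $s$ on $f$. The equation $x_f^1+x_f^2=a+b$ in Lemma 2.8 can be relaxed to $x_f^1+x_f^2\le a+b$, because increasing coordinates preserves feasibility. Duality gives
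$$\tau_G(c)=\max_{s\ge0}\bigl(\varphi_1(s)+\varphi_2(s)-(a+b)s\bigr).$$

By Theorem 4.3, $\{f\}$ is tame for both $R(G_i)$. So the least maximizer $s$ is an integer, by Lemma 2.5(1). Induction gives integer packings $y^i$ of value $\varphi_i(s)$ for the corresponding costs.

We claim that both have load exactly $s$ on $f$. This is clear if $s=0$. Otherwise, the left derivatives of $\varphi_1$ and $\varphi_2$ at $s$ sum to more than $a+b$. Each is at most $a+b$, since a coordinate above $a+b$ can be lowered to $a+b$ by Observation 2.7(3). So both are positive, and no packing for these costs with a smaller load on $f$ attains $\varphi_i(s)$.

Pair the $s$ partitions of $y^1$ that separate the ends of $f$ with the $s$ such partitions of $y^2$, and glue each pair. Extend all the other partitions to $G$. By (2), the result is an integer $c$-packing of value $\varphi_1(s)+\varphi_2(s)-(a+b)s=\tau_G(c)$.

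In the remaining cases, $G$ is $K_3$ or is 3-connected. By Theorem 2.1, it is a spanning subgraph of a graph of Lemma 5.1. Give each missing edge the cost $c(E)$. Loads satisfy the triangle inequality, so the set of $c$-packings is unchanged, and Lemma 5.1 concludes. ∎

We can now state the characterization for the odd system.

**Theorem 5.3.** *Let $G=(V,E)$ be a connected graph, let $T\subseteq E$, and let $(a,b)=(h+1,h)$ for an integer $h\ge1$. The following statements are equivalent.*

1. *System (1), together with the inequalities of any $T$-box, is TDI.*
2. *The polyhedron $R(G)$ meets every integer $T$-box in an integer polyhedron.*
3. *The graph $G^T$ has no prism, pyramid or stretched wheel as a minor.*

*Proof.* Statement 1 implies statement 2 by [8]. Statement 2 implies statement 3 by Theorem 3.2. Statement 3 implies statement 1 by Theorem 5.2. ∎

The two extreme choices of $T$ give the following.

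**Corollary 5.4.** *For every connected graph $G$ and every $h\ge1$, the odd system is TDI if and only if $G$ has no prism, pyramid or stretched wheel as a minor. It is box-TDI if and only if $G$ is series–parallel.*

*Proof.* Take $T=\emptyset$, and then $T=E$. If $G$ is series–parallel, then $(G,E)$ is admissible. Otherwise $G$ contains a subdivision of $K_4$, so $G^E$ has a pyramid minor. ∎

Theorem 5.2 holds for all $a>b\ge1$, whereas we have proved its converse only for $a=b+1$. This leaves the following question.

**Open Problem 5.5.** Determine the excluded minors for the total dual integrality of System (1) for every ratio $a/b>1$.
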